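# A Sharp Threshold for the Convergence of Random Projection-based PINNs: Logistic Networks on the Ball at the Critical Weight Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed random projection neural networks (PI-RPNNs) commonly draw the weights of their $N$ hidden neurons from a range $A$ proportional to $N^{1/d}$. We show that this rule has a phase transition. We consider logistic networks with an output bias on the unit ball of $\mathbb R^d$, with independent uniform weights and centers, in exact arithmetic. For every integer $m\ge0$ the neuron density, a fixed multiple of $N/A^d$, has a critical value. Above it, every function is approximated in $H^m$. Below it, the error stays away from zero for all targets outside a subspace of infinite codimension. The critical value is positive exactly when $2m>d+1$. Second-order equations therefore have a non-convergent phase in dimensions one and two, and in no other dimension. At every density, the order of accuracy is finite and the basis is only polynomially ill-conditioned. For the shift-invert stability analysis of $\Delta+q$, with exactly evaluated residual norms, the computed spectrum is asymptotically correct above the threshold. In dimensions one and two, at low density and with a large boundary weight, the eigenvalue that crosses zero at a bifurcation is missed however wide the network is. In one dimension we bound the threshold explicitly and prove that the rule used in practice is supercritical.

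· Random projection neural networks · Stability analysis · Phase transition · Poisson processes · Conditioning

## 1. Introduction

A PI-RPNN is a shallow network whose hidden parameters are sampled once and frozen, so that a PDE determines only the output weights [2]. Fabiani, Kavousanakis, Siettos and Kevrekidis [1] use this linear structure to compute the leading eigenvalues of a linearized PDE by a shift-invert method in weight space. They prove that the associated pencil is almost surely regular, and that the singular values of the collocation matrix decay exponentially when the sampling law is fixed.

In practice the law is not fixed. On an interval $I$, with at least $N$ collocation points, Ref. [1] takes slopes uniform in $[-A,A]$, where
$$A=\frac{N/5+4}{|I|}.\tag{1}$$
In two dimensions, Ref. [2] uses a range proportional to $\sqrt N$. These rules are empirical, and Ref. [1] lists this among its limitations. Accuracy is known to depend strongly on the range [3]. Does the method converge under such a rule, and can its stability verdict be trusted?

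The classical universal approximation theorem [4] assumes a fixed law. Ming and Yu [5, 6] prove spectral convergence for Fourier features, also with a growing bandwidth, and exponential singular value decay for tanh features. Fu and Wang [7] obtain optimal Sobolev exponents for random sigmoids with a common slope; their logarithmic factors make $N/A^d$ tend to infinity. Li, Mao and Xu [8] obtain sharp rates for analytic activations on the sphere, and Ref. [9] studies the failure caused by a range that is too *small*. None of these works treats sigmoids with $N/A^d$ bounded. The nearest analogues lie in complex analysis: random zero sets of Bergman spaces [10, 11] and completeness of random exponentials in the Fock space [12]. Those results rely on products with prescribed zeros, which are not available for ridge sigmoids.

We treat bounded $N/A^d$ for the logistic activation on the ball, with independent uniform weights and centers. Theorem 3 gives a sharp threshold for convergence in $H^m$ and determines when it is positive. Theorem 6 shows that the method has finite order and polynomial conditioning. Theorem 7 draws the consequences for the stability analysis of $\Delta+q$ with exactly evaluated residual norms. The main tool is an inequality that, at low density, bounds the output weights by a Sobolev norm of the network, *uniformly in the width*. It excludes approximation through large cancelling weights.

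Section 2 describes the sampling model. Section 3 contains the results, Section 4 applies them to the Liouville–Bratu–Gelfand problem, and Section 5 concludes. The two technical propositions are proved in the appendices.

### Notation

$\Omega$ is the unit ball of $\mathbb R^d$, $H^s=H^s(\Omega)$, and $s_0=(d+1)/2$. For $s\ge1$ we put $|u|_s=\|\nabla u\|_{H^{s-1}}$. "W.h.p." means with probability tending to one. Constants $c,C>0$ may depend on $d$ and change from line to line.

## 2. Preliminaries on Random Projection Neural Networks

### 2.1 The sampling rule and its Poisson limit

Let $\psi(t)=1/(1+e^{-t})$. We consider the space $V_N$ of networks
$$f(x)=w_0+\sum_{j=1}^N w_j\,\psi\big(\alpha_j\cdot(x-c_j)\big),$$
where the $\alpha_j$ are uniform in $[-A,A]^d$, the $c_j$ are uniform in $\Omega$, and all are independent. Throughout,
$$N\to\infty,\qquad \frac{N}{A^d|\Omega|}\to\rho\in(0,\infty).$$
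We call $\rho$ the *density*. Rule (1) has $\rho=5$.

Write a neuron as $\psi_z(x)=\psi(a(\theta\cdot x-t))$, where $z=(a,\theta,t)$ consists of a *slope* $a>0$ and a *hyperplane* $\omega=(\theta,t)\in\mathbb S^{d-1}\times\mathbb R$. Let $\Lambda_\rho$ be the Poisson process of intensity $2^{-d}\rho\,d\alpha\,dc$ on $\mathbb R^d\times\Omega$. In the variables $z$, its intensity is
$$\mu(z)=C_d\,\rho\,a^{d-1}(1-t^2)^{(d-1)/2},\qquad |t|<1.\tag{2}$$
For $\rho'<\rho<\rho''$, the law of large numbers gives a coupling in which, w.h.p.,
$$\Lambda_{\rho'}\cap\{a\le A\}\subset\{\text{neurons of }V_N\}\subset\Lambda_{\rho''}.\tag{3}$$
We use the Mecke formula and the identity $\mathbb E\prod_{z\in\Lambda_\rho}F(z)=\exp\int(F-1)\,d\mu$; see [13].

### 2.2 Two basic lemmas

**Lemma 1.** *If $X$ is a proper closed subspace of $H^m$, then $\psi_z\notin X$ for almost every $z$.*

*Proof.* Let $\phi\neq0$ be a functional that vanishes on $X$. The function $(\alpha,\beta)\mapsto\phi(\psi(\alpha\cdot x+\beta))$ is real analytic. If it vanished identically, differentiation at $\alpha=0$ would show that $\phi$ annihilates all polynomials. Hence its zero set is null. ∎

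Put $g_a(t)=a\psi'(at)$. Its Fourier transform is $h(\xi/a)$, where $h(\xi)=\pi\xi/\sinh\pi\xi$. For $G\in L^2(\mathbb S^{d-1}\times\mathbb R)$ define
$$\mathcal R_aG(x)=\iint G(\theta,t)\,[\psi_z(x)-\psi_z(0)]\,d\theta\,dt.$$
The next lemma is a standard form of Radon inversion (cf. [7, 14]).

**Lemma 2.** *Let $a\ge1$.*

*(i) If $\hat u\in L^2$ is supported in $|\xi|\le a$, then $u=u(0)+\mathcal R_aG$, with $G$ linear in $u$ and $\|G\|_{L^2}\le C\|u\|_{H^{s_0}(\mathbb R^d)}$.*

*(ii) For integers $k\ge0$, $\;|\mathcal R_aG|_{s_0+k}\le C_k\|G*g_a\|_{L^2(\mathbb S^{d-1};H^k(-1,1))}$, with convolution in $t$.*

*Proof.* With $e=G*g_a$ we have $\nabla\mathcal R_aG=\int\theta\,e(\theta,\theta\cdot x)\,d\theta$. For (i), Fourier inversion in polar coordinates gives $\hat G(\theta,\lambda)=c\,i\lambda|\lambda|^{d-1}\hat u(\lambda\theta)/h(\lambda/a)$, and Plancherel's theorem gives the bound. For (ii), extend $e(\theta,\cdot)$ boundedly from $(-1,1)$ to $\mathbb R$. Frequencies $|\lambda|\le1$ contribute a function with bounded derivatives of every order. For the others, Plancherel's theorem in polar coordinates gains $(d-1)/2$ derivatives. ∎

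## 3. Main Results

### 3.1 The critical density

**Theorem 3 (Sharp threshold).** *For all integers $d\ge1$ and $m\ge0$ there is $\rho_{m,d}\in[0,\infty)$ with the following properties.*

*(i) If $\rho>\rho_{m,d}$, then $\operatorname{dist}_{H^m}(u,V_N)\to0$ in probability for every $u\in H^m$.*

*(ii) If $\rho<\rho_{m,d}$, there is a deterministic closed subspace $T\subset H^m$ of infinite codimension such that, for every $u\notin T$,*
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathbb P\big(\operatorname{dist}_{H^m}(u,V_N)\le\delta\big)=0.$$

*(iii) If $2m\le d+1$, then $\rho_{m,d}=0$. If $2m>d+1$, then $\rho_{m,d}>c_dm$ for a constant $c_d>0$, and for $\rho\le c_dm$ one may take $T$ to be the constants.*

*(iv) $\rho_{m,1}\le 9(2m+1)^2/(32\pi^2)$. In particular, $0<\rho_{2,1}<0.72$.*

The theorem rests on two propositions.

**Proposition 4 (Approximation).**

*(i) For every $\rho>0$, the networks on $\Lambda_\rho$ are almost surely dense in $H^{s_0}$.*

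*(ii) Let $m\ge0$ be an integer and $r\ge m$. If $\rho$ is large enough in terms of $d$ and $r$, then for each $u\in C^\infty(\overline\Omega)$, w.h.p. as $A\to\infty$, some network on $\Lambda_\rho\cap\{a\le A\}$ is within $A^{m-r}$ of $u$ in $H^m$.*

*(iii) If $d=1$ and $m\ge1$, the condition $\rho>9(2r+1)^2/(32\pi^2)$ suffices in (ii).*

*Proof sketch.* Neurons are used in order of increasing slope, and each scale corrects the sampling error of the previous one. For (iii) we run a greedy iteration, of the kind used for incremental networks [4], in a norm that changes with the scale. The complete proof is in Appendix A.

**Proposition 5 (A width-independent bound on the output weights).** *There is $c_d'>0$ such that the following holds for all integers $m>s_0$ and all $\rho\le c_d'm$. Almost surely there is $Z<\infty$ such that every finite network $f$ on $\Lambda_\rho$ satisfies*
$$\|w\|_1\le Z\,\|f\|_{H^m}.\tag{4}$$

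*Proof sketch.* Each output weight is a residue of the meromorphic extension of $f$. We recover it from values in $\Omega$ with a quenching function, an idea due to Carleman (see [15]). Nearby poles are cancelled exactly. Random clusters of neurons make this cancellation costly, and we absorb the cost in a multiplicative weight whose moments grow slowly at low density. The complete proof is in Appendix B.

*Proof of Theorem 3.* Let $\mathcal V_\rho$ be the $H^m$-closure of the networks on $\Lambda_\rho$, and put
$$\rho_{m,d}=\inf\{\rho>0:\ \mathcal V_\rho=H^m\text{ a.s.}\}.$$
Apply Proposition 4 to a countable dense set of smooth functions, with $r>m$. This shows that $\rho_{m,d}$ is finite, vanishes for $m\le s_0$, and satisfies (iv). Part (i) follows from (3).

Let $\rho<\rho_{m,d}$. The event that $\mathcal V_\rho$ has finite codimension does not depend on the neurons of bounded slope, so it has probability 0 or 1. Suppose it had probability 1, and add the points of an independent $\Lambda_\varepsilon$ in order of slope. By Lemma 1, each lowers the codimension until it is zero. For small $\varepsilon$ this contradicts $\rho+\varepsilon<\rho_{m,d}$. So the codimension is almost surely infinite.

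Fix $u$ and $a_0$, and let $\mathcal V'$ be the closure of the networks with slopes above $a_0$. By Lemma 1, the finitely many remaining neurons are almost surely linearly independent modulo $\mathcal V'+\mathbb Ru$. Hence $u\in\mathcal V_\rho$ almost surely implies $u\in\mathcal V'$. Kolmogorov's zero–one law now gives $\mathbb P(u\in\mathcal V_\rho)\in\{0,1\}$.

The set $T_\rho$ where this probability is 1 is a closed subspace. By separability it lies in $\mathcal V_\rho$ almost surely, so it has infinite codimension. Part (ii) follows from (3), with $T=T_{\rho''}$ for any $\rho''\in(\rho,\rho_{m,d})$.

Finally, let $m>s_0$ and $2\rho\le c_d'm$. Any $u\in T_\rho$ is a limit of networks $f_n$ and $f_n'$ on two independent copies of $\Lambda_\rho$. By (4), applied to $f_n-f_n'$, the weights of $f_n$ other than the bias tend to zero in $\ell^1$. Thus $u$ is constant. This proves (iii) with $c_d=c_d'/5$. ∎

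### 3.2 Order of accuracy and conditioning

**Theorem 6 (Finite order and polynomial conditioning).** *There is a constant $C_d$ such that the following hold for every $\rho>0$, with $p=C_d(1+\rho)$.*

*(i) W.h.p., $\|f\|_{L^2}\ge A^{-p}\|w\|_1$ for all $f\in V_N$.*

*(ii) Suppose the collocation points have fill distance at most $A^{-1-\delta}$ in $\Omega$, for a fixed $\delta>0$. Then w.h.p. the collocation matrix $\mathbf\Psi$, including the bias column, has smallest singular value at least $A^{-p}$.*

*(iii) For every non-constant $u\in L^2$, w.h.p. $\operatorname{dist}_{L^2}(u,V_N)\ge A^{-p}$.*

*Proof.* We enlarge $C_d$ as needed. Choose an integer $m>s_0$ with $2\rho\le c_d'm$ and $m\le C(1+\rho)$. By (3), (4) and interpolation, w.h.p.
$$\|w\|_1\le C_mZ\|f\|_{L^2}^{1/2}\|f\|_{H^{2m}}^{1/2}\le C_mZ\|f\|_{L^2}^{1/2}\big(A^{2m}\|w\|_1\big)^{1/2}.$$
The law of $Z$ does not depend on $N$, which gives (i).

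By (i) and the Landau–Kolmogorov inequality, for any $k\ge1$,
$$\|\nabla f\|_\infty\le C_k\|f\|_\infty^{1-1/k}\big(A^k\|w\|_1\big)^{1/k}\le C_kA^{1+p/k}\|f\|_\infty.$$
Take $k>p/\delta$. Then $|f|\ge\frac12\|f\|_\infty$ at some collocation point, which gives (ii).

For (iii), take two independent samples, whose union has density $2\rho$. If both approximate $u$ within $A^{-p}$, apply (i) to the difference of the approximants. For large $C_d$ this puts $u$ within $o(1)$ of a constant, which is false. So the square of the probability in question tends to zero. ∎

Thus no non-constant function, however smooth, is approximated at a spectral rate under these sampling rules. The exponential decay of singular values that Ref. [1] proves for a fixed law does not persist under (1).

### 3.3 Stability analysis with PI-RPNNs

Let $\mathcal L=\Delta+q$ with Dirichlet conditions and real $q\in C(\overline\Omega)$. This is the linearization of a reaction–diffusion equation at a steady state. Fix a real shift $\sigma$ outside its spectrum and a boundary weight $\kappa>0$. Define maps $H^2\to L^2(\Omega)\times H^{3/2}(\partial\Omega)$ by
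$$\mathcal Av=\big((\mathcal L-\sigma)v,\ \kappa v|_{\partial\Omega}\big),\qquad\mathcal Bv=(v,0).$$
For $d=1$ the boundary space is $\mathbb R^2$. The shift-invert operator of [1], with collocation sums replaced by these norms, is
$$\mathcal T_\sigma=(\mathcal A|_{V_N})^\dagger\,\mathcal B|_{V_N}.$$
We call $\lambda$ a *computed eigenvalue* if $1/(\lambda-\sigma)$ is an eigenvalue of $\mathcal T_\sigma$. Truncating the SVD amounts to replacing $V_N$ by a subspace.

**Theorem 7 (Correct and missed instabilities).**

*(i) Let $\rho>\rho_{2,d}$, which is automatic for $d\ge3$, and use no truncation. Let $U\subset\mathbb C$ be bounded and open, with no eigenvalue of $\mathcal L$ on its boundary. W.h.p., $U$ contains as many computed as true eigenvalues, counted with algebraic multiplicity. If $d=1$, $\rho\ge5$ and $q$ is smooth, each fixed eigenvalue is computed w.h.p. with error $O(N^{-4})$.*

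*(ii) Let $d\le2$, $\rho<\rho_{2,d}$ and $\sigma>0$. Suppose $\Delta+q_0$ has leading eigenvalue $0$, with eigenfunction $\varphi\notin T$, where $T$ is from Theorem 3. For every $\varepsilon>0$ there are $\delta,\kappa_0>0$ such that the following holds for all large $N$, with probability at least $1-\varepsilon$. For all $\|q-q_0\|_\infty\le\delta$, all $\kappa\ge\kappa_0$ and every truncation, the disc $|\lambda-\sigma|\le\sigma+\delta$ contains the leading eigenvalue of $\mathcal L$ but no computed eigenvalue.*

*The condition $\varphi\notin T$ always holds if $\rho\le2c_d$. If $d=1$, then for each $\rho<\rho_{2,1}$ it holds on an open dense subset of the potentials with leading eigenvalue $0$.*

*Proof.* (i) The operator $\mathcal K=\mathcal B\mathcal A^{-1}$ is compact, and its nonzero spectrum is that of the Dirichlet resolvent. Let $\Pi_N$ be the orthogonal projection onto $\mathcal AV_N$. Then $\mathcal T_\sigma$ and $\Pi_N\mathcal K$ have the same nonzero spectrum. By Theorem 3(i) and compactness, $\|\Pi_N\mathcal K-\mathcal K\|\to0$ in probability.

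Under norm convergence of compact operators, nonzero eigenvalues converge with their multiplicities. For a simple eigenvalue with eigenvector $e$, the error is $O(\|(\Pi_N\mathcal K-\mathcal K)e\|)$ [16]. Here this is at most a constant times the $H^2$-distance of the eigenfunction from $V_N$. Since $9\cdot13^2/(32\pi^2)<5$, Proposition 4(iii) applies with $r=6$ and $m=2$.

(ii) Take $\rho''$ as in the definition of $T$. We claim that almost surely
$$\lim_{\kappa\to\infty}\inf\{\|\mathcal Av\|:\ v\in\mathcal V_{\rho''},\ \|v\|_{L^2}=1\}>\sigma\qquad\text{for }q=q_0.$$
Otherwise, near-minimizers are bounded in $H^2$. They have a weak limit $v\in\mathcal V_{\rho''}$ with zero trace, unit $L^2$ norm and $\|(\Delta+q_0-\sigma)v\|\le\sigma$. By the spectral theorem $v$ is a multiple of $\varphi$. But $\varphi\notin\mathcal V_{\rho''}$ almost surely.

Choose $\delta<\sigma$ and $\kappa_0$ so that the infimum at $\kappa_0$ exceeds $\sigma+2\delta$ with probability at least $1-\varepsilon/2$. Changing $q_0$ to $q$ changes the infimum, and the leading eigenvalue, by at most $\delta$. A computed eigenpair satisfies $\mathcal Av=(\lambda-\sigma)\Pi\mathcal Bv$ for an orthogonal projection $\Pi$. By (3), it follows that $|\lambda-\sigma|\ge\|\mathcal Av\|/\|v\|_{L^2}>\sigma+\delta$.

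Since $\varphi$ is not constant, the case $\rho\le2c_d$ follows from Theorem 3(iii). If $d=1$, then $H^2_0$ has finite codimension, so there is $\chi\in C_c^\infty(\Omega)\setminus T$. If $\varphi\in T$, then $\varphi_s=\varphi+s\chi\notin T$ for $s\neq0$. For small $s$, this is the leading eigenfunction for the potential $-\varphi_s''/\varphi_s$, which tends uniformly to $q_0$. This proves density. Openness follows from the continuity of $q_0\mapsto\varphi$ in $H^2$. ∎

## 4. Case Study: the Liouville–Bratu–Gelfand Problem

Consider $u''+pe^u=0$ on an interval with Dirichlet conditions, linearized at its exact steady states, so that $q=pe^u$. The leading eigenvalue vanishes at the fold and is positive on the upper branch.

With rule (1) and independent uniform centers, $\rho=5>\rho_{2,1}$. In the setting of Section 3.3, each eigenvalue converges with error $O(N^{-4})$. Away from the fold, the sign of the leading eigenvalue is therefore correct w.h.p.

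Now replace $N/5$ in (1) by $CN$, with $C$ a sufficiently large constant. The networks still approximate the solution arbitrarily well in $H^1$, hence uniformly. Yet no choice of output weights approximates it in $H^2$. With a positive shift and a large boundary weight, the unstable eigenvalue is missed on a stretch of the upper branch that does not shrink as $N\to\infty$. This happens with probability as close to one as desired. A successful regression test therefore does not validate a basis for stability analysis.

## 5. Conclusion

For logistic networks on the ball with independent uniform parameters, the scaling $A\propto N^{1/d}$ is critical. It yields finite order and polynomial conditioning. Its proportionality constant decides convergence in $H^m$ exactly when $2m>d+1$. The same results hold for tanh after rescaling the slopes.

The value of $\rho_{m,d}$ and the behavior at the threshold remain open, and our lower bound $c_dm$ is not numerically useful. We expect $T$ to consist of the constants throughout the subcritical phase. Domains with corners, equispaced centers, and eigenvalue computations with finitely many collocation points are not covered.

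# Appendix

## A. Proof of Proposition 4

### A.1 Parts (i) and (ii)

Fix an integer $k\ge1$ and put $\|v\|_{(a)}^2=|v|_{s_0}^2+a^{-2k}|v|_{s_0+k}^2$.

**Lemma 8 (One octave).** *For every $\varepsilon>0$ there is $B=B(\varepsilon,k,d)$ with the following property. Let $a\ge B$, let $\hat u$ be supported in $|\xi|\le a$, and let $\|u\|_{H^{s_0}(\mathbb R^d)}\le1$. There is a network $f$, linear in $u$ and depending only on the neurons with slopes in $(a,2a]$, such that*
$$\|\mathbb Ef-u\|_{(a)}\le\varepsilon,\qquad\mathbb E\|f-\mathbb Ef\|_{(a)}^2\le B/\rho.$$

*Proof.* For $b\in(a,2a]$ write $u=u(0)+\mathcal R_bG_b$, by Lemma 2(i). We first move the offsets inside the domain.

The map $G\mapsto G*g_1$ is Hilbert–Schmidt from $L^2(-1,\infty)$ to $H^k(-\infty,0)$. The functions $G'*g_1$ with $G'\in C_c(-\infty,-1)$ are dense in $H^k(-\infty,0)$. Indeed, if $\phi$ annihilates them, the analytic function $\phi*g_1$ vanishes on a half-line, and $h>0$ gives $\phi=0$. So a finite-rank map $G\mapsto G'$ reproduces the first map to any prescribed accuracy in operator norm.

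Rescale by $b$ and apply this near $t=1$ and $t=-1$, for each $\theta$. If $a$ is large, Lemma 2(ii) gives $\tilde G_b$, supported in $|t|\le1-1/b$, with
$$\|\tilde G_b\|_{L^2}\le C_\varepsilon,\qquad\|u-\mathcal R_b\tilde G_b\|_{(a)}\le\varepsilon.$$

Set $f=\sum_z\tilde G_b(\theta,t)\,\psi_z/(a\mu(z))$, summed over $z=(b,\theta,t)\in\Lambda_\rho$ with $a<b\le2a$. Up to a constant, $\mathbb Ef$ is the average of the $\mathcal R_b\tilde G_b$.

For $|t|\le1-1/b$ we have $|\psi_z|_s^2\le C_sb^{2s-1}(1-t^2)^{(d-1)/2}$. This follows by integrating over slices for integer $s\ge1$, and by interpolation otherwise. Hence $\|\psi_z\|_{(a)}^2\le C_k\,a\mu(z)/\rho$ by (2). The variance of $f$ is therefore
$$\int\frac{\tilde G_b^2}{a^2\mu}\|\psi_z\|_{(a)}^2\,dz\le\frac{C_kC_\varepsilon^2}{\rho}.\qquad∎$$

For (i), take $u$ band-limited and average the networks of Lemma 8 over $n$ disjoint octaves. The mean square error is at most a constant times $\varepsilon^2+B/(n\rho)$, which is arbitrarily small. Band-limited functions are dense in $H^{s_0}$, and the bias fixes the mean.

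For (ii), let $a_l=BK^l$ with $K\ge2$, and let $v_0=u$. Given $v_{l-1}$, subtract its mean and extend it to $\mathbb R^d$, boundedly in both Sobolev norms. The part with frequencies above $a_l$ has $(a_l)$-norm at most $C_kK^{-k}\|v_{l-1}\|_{(a_{l-1})}$. Approximate the other part by Lemma 8, and call the total residual $v_l$. By independence,
$$\mathbb E\|v_l\|_{(a_l)}^2\le C_k\big(K^{-2k}+\varepsilon^2+B/\rho\big)\,\mathbb E\|v_{l-1}\|_{(a_{l-1})}^2.$$
Choose $K^2\ge3C_k$, then $\varepsilon=K^{-k}$, then $\rho\ge BK^{2k}$. This gives $\mathbb E\|v_l\|^2_{(a_l)}=O(a_l^{2-2k})$. For $m\le s_0+k$, interpolation bounds the $H^m$ error by $C_k\,a_l^{m}\|v_l\|_{(a_l)}$. Take $k\ge r+2$ and the last $l$ with $2a_l\le A$, and apply Markov's inequality.

### A.2 Part (iii)

Increase $r$ slightly, keeping the hypothesis. It then suffices to reach the error $A^{m-r+\varepsilon'}$ for every $\varepsilon'>0$. Put $\gamma=r-1>0$. Up to sign, the derivatives of the neurons are $g_{a,c}=g_a(\cdot-c)$, where $(a,c)$ has intensity $\rho$ on $(0,\infty)\times(-1,1)$.

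*Step 1: A scale-dependent norm.* Define
$$p_a(\xi)=\Big(\int_a^\infty h(\xi/b)^2b^{-2\gamma-1}db\Big)^{-1}\asymp(a+|\xi|)^{2\gamma},\qquad\|v\|_a^2=\frac1{2\pi}\int p_a|\hat v|^2d\xi.$$
Let $F=p_1h^2$ and $\bar\rho=\frac1\pi\int_0^\infty F$. Then $\|g_a\|_a^2=\bar\rho\,a^{2\gamma+1}$ and $\partial_ap_a=p_a^2\,h(\xi/a)^2a^{-2\gamma-1}$. Plancherel's theorem gives
$$\partial_a\|v\|_a^2=\bar\rho\,\|g_a\|_a^2\int_{\mathbb R}\beta(c)^2dc,\qquad\beta(c)=\frac{\langle v,g_{a,c}\rangle_a}{\|g_a\|_a^2}.\tag{5}$$

We next bound $\bar\rho$. Since $F(\xi)=\xi^{2\gamma}h^2/\int_0^\xi s^{2\gamma-1}h(s)^2ds$ and $\xi h'/h\le1-\pi\xi$, we have $\xi F'\le F(2r-2\pi\xi-F)$. Integrating, for any $\lambda>0$,
$$(2r+1)\int_0^\infty F\ \ge\int_0^\infty F\,(2\pi\xi+F)\ \ge\ \lambda\int_0^\infty F-\frac{\lambda^3}{24\pi}.$$
The last step uses $F(2\pi\xi+F)\ge\lambda F-(\lambda-2\pi\xi)_+^2/4$. Taking $\lambda=\frac32(2r+1)$ gives $\bar\rho\le9(2r+1)^2/(32\pi^2)<\rho$.

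*Step 2: The endpoints.* Fix a small $\varepsilon>0$ and then a large integer $n$. Put $\delta=A^{-\varepsilon}$ and $a_0=A^{3\varepsilon}$. By Lemma 1, the $2n+2$ neurons of smallest slope have linearly independent $n$-jets at $\pm1$. So a network $f_0$ on them matches the jets of $u$. W.h.p. their slopes are below $a_0$, and we condition on all such neurons.

Let $v=\chi\,(u-f_0)'$, where $\chi$ is a standard cutoff equal to 1 for $|x|\le1-2\delta$ and to 0 for $|x|\ge1-\delta$. Then $\|v\|_{a_0}=O(A^{3\varepsilon\gamma})$. The cutoff changes $(u-f_0)'$ by $O(\delta^{n-m})$ in $H^{m-1}$. The implied constants are random but independent of $A$.

*Step 3: The iteration.* Visit the neurons with $a_0<a\le A$ in order of slope, each time replacing $v$ by $v-\beta(c)g_{a,c}$. This lowers $\|v\|_a^2$ by $\beta(c)^2\|g_a\|_a^2$. By (5) and $\rho>\bar\rho$,
$$\frac d{da}\mathbb E\|v\|_a^2\le\bar\rho\,\|g_a\|_a^2\ \mathbb E\int_{|c|>1}\beta(c)^2dc.\tag{6}$$

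To bound the right side, note that $\beta(c)=\int v(x)\,k(a(x-c))\,dx$, where $\hat k=p_1h/\bar\rho$ is a Schwartz function. Let $W(x)=(1+A^{2\varepsilon}(|x|-1+\delta)_+)^n$. For $a\ge a_0$ we have $W(x)\le W(c)(1+A^{-\varepsilon}a|x-c|)^n$. For large $A$, Young's inequality gives
$$\|W\beta\|_2\le\frac Ca\|Wv\|_2,\qquad\|W(|\beta|*g_a)\|_2\le C\|W\beta\|_2,\qquad\|Wg_{a,c}\|_2^2\le Ca\,W(c)^2,$$
with $C$ independent of $n$. Expanding the square at each update yields $\frac d{da}\mathbb E\|Wv\|_2^2\le C\rho\,a^{-1}\mathbb E\|Wv\|_2^2$.

Now $W=1$ on the support of the initial $v$, and $W\ge A^{\varepsilon n}$ outside $(-1,1)$. So the right side of (6) is $O(A^{C'-2\varepsilon n})$, with $C'$ independent of $n$. For large $n$ the final residual satisfies $\mathbb E\|v\|_A^2=O(A^{6\varepsilon\gamma})$. Finally, $\|v\|_{H^{m-1}}\le CA^{m-r}\|v\|_A$. Integration in $x$ and Markov's inequality complete the proof. ∎

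## B. Proof of Proposition 5

Choose $\vartheta=0.8$ if $d=1$, $\vartheta=1.4$ if $d=2$, and $\vartheta=4d/(2d+1)$ if $d\ge3$. For every integer $m>s_0$,
$$\vartheta<2,\qquad2\vartheta<d+1,\qquad m-\tfrac12-d/\vartheta\ge cm.\tag{7}$$
Fix $\varepsilon\in(0,\frac12)$ with $\beta:=2\vartheta(1+2\varepsilon)<d+1$. We then choose, in this order, a large $R$, a number $K\ge\max(2^{32},4R^2)$, and a large $C_1\ge10$. All depend only on $d$.

A neuron has *level* $l$ if $K^l\le a<K^{l+1}$. Until the last step we keep only the sample neurons of level at least 1. Since $\psi(-t)=1-\psi(t)$, we identify $\omega$ with $-\omega$.

### B.1 Geometry

For $0<\eta\le1$ put $\ell^2=\eta+(1-t^2)_+$. Let $D_\eta$ be the pseudometric on hyperplanes with length element
$$\eta^{-1}\big(\mathbf 1_{|t|\le2}|dt|+\ell\,|d\theta|\big).$$
Then $\delta_l=(D_{K^{-l}})^{1/16}$ is also a pseudometric. Since $D_{K\eta}\le K^{-1/2}D_\eta$, we have $\delta_{l-1}\le\delta_l/2$.

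On a $D_\eta$-ball of radius $r\ge1$, $\ell^2$ varies by a factor at most $Cr$. The offsets in $[-2,2]$ vary by $O(r\eta)$, and the directions by $O(r^{3/2}\eta/\ell)$. By (2), with $\eta=K^{-l}$, the level-$l$ neurons in this ball have measure at most $C\rho r^C$. Therefore
$$\int_{\text{level }l}e^{-\delta_l(\omega,\omega_z)}\,d\mu(z)\le C\rho\qquad\text{for all }l,\omega.\tag{8}$$

Fix a sample neuron $j$ of level $l$, oriented so that $t_j\ge0$. Take $\eta=1/a_j$ and evaluate $\ell$ at $t_j$. Introduce coordinates
$$x=\big(t_j-\eta(1+\zeta)\big)\theta_j+\tfrac\ell2\,\tau,\qquad\tau\perp\theta_j.$$
The cylinder $|\tau|<1$, $0\le\zeta\le L:=a_j/4$ lies in $\Omega$. For $d=1$ the variable $\tau$ is absent.

Consider any neuron $z$ of level $l_z\ge0$, with any offset $t\in\mathbb R$. Orient it so that its angle $\gamma$ with $\theta_j$ is at most $\pi/2$. We discard the null set $\gamma=\pi/2$. Then
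$$1-\psi_z=\psi\big(\pi(\zeta-b-v\cdot\tau)/y\big),$$
where
$$y=\frac{\pi a_j}{a\cos\gamma},\qquad|v|=\frac{\ell\tan\gamma}{2\eta},\qquad t=\big(t_j-\eta(1+b)\big)\cos\gamma.$$
As a function of $\zeta$, this has simple poles of residue $y/\pi$ at
$$p_\nu(\tau)=b+v\cdot\tau+i\nu y,\qquad\nu\text{ odd}.$$
Put $S_\nu=1+|b|+|v|+|\nu|y$ and $S=\min(S_1,L)$.

Since $\gamma^2\le4\eta|v|^2$, we have $D_\eta(\omega_j,\omega_z)\le C\min(S_1^2,a_j)$. Also $y\ge K^{l-l_z-1}$. Hence
$$\Delta_j(z):=\delta_l(\omega_j,\omega_z)+2^{(l-l_z)_+}\le C_0S^{1/8},\tag{9}$$
with $C_0$ independent of $R$ and $K$.

The first pole of neuron $j$ itself is $p_*=-1+i\pi$. Let $\mathcal P$ consist of all other poles with $S_\nu\le R$ that belong to sample neurons of level at most $l$. Let $k=|\mathcal P|$, and define
$$r_p=|p_*-b-i\nu y|+|v|,\qquad X_j=C_1(k+1)+\sum_{p\in\mathcal P}\log^+\frac1{r_p}.$$

The neurons that contribute to $\mathcal P$ have $\pi/K\le y\le R$, $\gamma\le1$, and level $l-1$ or $l$. For them,
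$$d\theta\le C(\eta/\ell)^{d-1}dv,\qquad dt\le\eta\,db,\qquad a^{d-1}da\le C\eta^{-d}dy,\qquad1-t^2\le C\ell^2.$$
So their intensity in the variables $(b,v,y)\in\mathbb R^{d+1}$ is at most $C\rho$. Each contributes at most $C$ poles, and at most one of these has $r_p<1/K$. As $\beta<d+1$, the factor $F_j(z)\ge1$ by which a neuron $z$ multiplies $e^{\beta X_j}$ satisfies
$$\int(F_j-1)\,d\mu\le C\rho.\tag{10}$$

### B.2 Recovering one output weight

**Lemma 9.** *For every $n\ge\varepsilon X_j$ there is a complex measure $\phi_j$ on $\overline\Omega$, with $\phi_j(1)=0$, such that:*

*(a) for almost every neuron $z$ of each slope $a\ge1$, and for every sample neuron,*
$$|\phi_j(\psi_z)|\le\exp\big(X_j+n-10\Delta_j(z)-|t|/2\big);$$

*(b) for every sample neuron $i$ of level at most $l$,*
$$|\phi_j(\psi_{z_i})-\mathbf 1_{i=j}|\le\exp\big(X_j-10\,\varepsilon^{-1}n\,\Delta_j(z_i)\big).$$

*Proof.* Put $s=n/4$, so that $s\ge12(k+1)$ if $C_1$ is large. Define
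$$Q(\zeta)=e^{-s(-\zeta)^{1/3}},\qquad\chi(\tau)=e^{-s/(1-\tau\cdot\tau)},\qquad P(\tau,\zeta)=\prod_{p\in\mathcal P}(\zeta-p(\tau)),$$
using the principal branch on $\mathbb C\setminus[0,\infty)$. Let $P^*$ be the polynomial equal to $\overline{P(\tau,p_*)}/\prod r_p$ for real $\tau$. For complex $|\tau|\le2$,
$$|PP^*Q|\le(4R)^k(1+|\zeta|)^ke^{-s|\zeta|^{1/3}/2}\le(4R)^ke^{-s|\zeta|^{1/3}/4}.\tag{11}$$
Consider the functional
$$\Phi(F)=\int_{|\tau|<1}\int_0^\infty F\,PP^*\chi\ \frac{Q(\zeta+i0)-Q(\zeta-i0)}{2\pi i}\,d\zeta\,d\tau.$$
Apply the residue theorem on keyhole contours that avoid the poles. It gives $\Phi(1)=0$ and
$$-\Phi(\psi_z)=\frac y\pi\sum_\nu I_\nu,\qquad I_\nu=\int_{|\tau|<1}P(\tau,p_\nu(\tau))\,P^*(\tau)\,\chi(\tau)\,Q(p_\nu(\tau))\,d\tau.$$
The poles in $\mathcal P$ contribute zero.

*Upper bound.* Put $u=1-|\tau|^2$. If $v\ne0$, deform each segment parallel to $v$ by
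$$\tau\mapsto\tau+i\operatorname{sgn}(\nu)\,\frac{u\,v}{4|v|}.$$
The pole moves away from the real axis, and $|\chi|\le e^{-s/(2u)}$ throughout, so the integral is unchanged. On the new contour,
$$|\operatorname{Im}p_\nu|=|\nu|y+u|v|/4,\qquad|\operatorname{Re}p_\nu|\ge|b|-|v|.$$
Hence $S_\nu\le1+10|p_\nu|/u\le11\max(|p_\nu|^{1/3},1/u)^4$. By (11),
$$|I_\nu|\le C(4R)^ke^{-sS_\nu^{1/4}/8}.$$
Half of this decay suffices for summation, because $\sum_\nu y\,e^{-(|\nu|y)^{1/4}/16}\le C$ for all $y>0$.

*Lower bound.* The mean of $\log|p_*-p(\tau)|$ over $|\tau|\le\frac12$ is at least $\log r_p-C$, as for any complex affine function with coefficients of size $r_p$. By Jensen's inequality, the contribution $I_*$ of $p_*$ satisfies
$$|I_*|=\frac{|Q(p_*)|}{\prod r_p}\int|P(\tau,p_*)|^2\chi\,d\tau\ \ge\ c^{k+1}e^{-4s}\prod r_p.$$

*Normalization.* Define $\phi_j$ from $-\Phi/I_*$ by moving the mass of the part $\zeta>L$ to the origin of $\Omega$. Then $\phi_j(1)=0$. By (11), the part of $\Phi$ that is moved has total variation at most $C(4R)^ke^{-sL^{1/3}/8}$. For large $C_1$, the bounds above give
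$$|\phi_j(\psi_z)|\le\exp\big(X_j+n-nS^{1/4}/64\big).\tag{12}$$

The total variation of $\phi_j$ is at most $e^{X_j+n}$, and the oscillation of $\psi_z$ on $\Omega$ is at most $e^{1-|t|}$. Take the geometric mean of the resulting bound and (12). With (9) and $n\ge\varepsilon C_1$, this proves (a) for large $C_1$.

In case (b), every remaining pole other than $p_*$ has $S_\nu>R$, and $L\ge R$. So (12) holds for $\phi_j(\psi_{z_i})-\mathbf 1_{i=j}$ with $S^{1/4}$ replaced by $\max(S,R)^{1/4}\ge R^{1/8}S^{1/8}$. By (9), this proves (b) once $R^{1/8}\ge64C_0(1+10/\varepsilon)$. ∎

### B.3 A multiplicative weight

For a hyperplane $\omega$ define
$$Y_l(\omega)=\log\Big(1+\sum_{j\text{ of level }l}e^{X_j-\delta_l(\omega,\omega_j)}\Big),\qquad n_l=\varepsilon\sum_{h\ge0}2^{-h}Y_{l-h},\qquad Z_l=\exp\sum_{l'<l}(Y_{l'}+n_{l'}),$$
with $Y_l=0$ for $l\le0$. With respect to $\delta_l$, the functions $Y_l$ and $n_l$ are 1-Lipschitz, and $\log Z_{l'}$ is 2-Lipschitz for $l'\le l$.

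Write $\delta_j=\delta_l(\omega,\omega_j)$. Since $1<\beta<d+1$, Hölder's inequality gives
$$e^{\beta Y_l(\omega)}\le\exp\Big(d\sum_je^{-\delta_j}\Big)\Big(1+\sum_je^{\beta X_j-\delta_j}\Big).$$
By the Mecke formula, the product identity, (8) and (10), we get $\mathbb Ee^{\beta Y_l(\omega)}\le e^{C\rho}$.

The variable $Y_l$ depends only on levels $l-1$ and $l$, and $\log Z_l\le(1+2\varepsilon)\sum_{l'<l}Y_{l'}$. Cauchy–Schwarz between even and odd levels gives $\mathbb EZ_l(\omega)^\vartheta\le e^{C\rho l}$.

Let norms of $Z_l$ refer to the measure $e^{-|t|}d\theta\,dt$. The function $Z_l$ varies by a bounded factor on Euclidean balls of radius $K^{-l}$, and it is constant in $t$ on each half-line $|t|\ge2$. Hence $\sup Z_l^\vartheta\le CK^{ld}\|Z_l\|_\vartheta^\vartheta$. By interpolation, Markov's inequality and the Borel–Cantelli lemma, there is almost surely $Z'<\infty$ with
$$\|Z_l\|_2\le Z'\,l^{2/\vartheta}K^{l(d/\vartheta-d/2+C\rho)}\qquad\text{for all }l\ge1.\tag{13}$$

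### B.4 Summing over the neurons

For $j$ of level $l_j$, apply Lemma 9 with $n=n_{l_j}(\omega_j)\ge\varepsilon X_j$, and put $W_j=Z_{l_j}(\omega_j)\ge1$. Part (a) and the Lipschitz bounds give
$$\sum_{j\text{ of level }l}W_j|\phi_j(\psi_z)|\le\exp\big(-10\cdot2^{(l-l_z)_+}-|t|/2\big)\,(Z_{l+1}-Z_l)(\omega_z).\tag{14}$$
Here we used $Z_le^{n_l}(e^{Y_l}-1)\le Z_{l+1}-Z_l$.

Fix a sample neuron $i$. The sum of (14) over $l<l_i$ telescopes, and is at most $e^{-10}W_i$.

Now let $j$ have level $l=l_i+h$ with $h\ge0$. Put $\delta=\delta_l(\omega_j,\omega_i)$ and $M=n_l(\omega_j)/\varepsilon$, so that $M\ge Y_l(\omega_j)\ge X_j\ge10$. At $\omega_j$, both $Y_{l-h'}$ and $n_{l-h'}$ are at most $2^{h'}M$. Therefore
$$W_j\le W_i\exp(2\delta+4\cdot2^hM).$$
Part (b) of Lemma 9 then gives
$$W_j\,|\phi_j(\psi_{z_i})-\mathbf 1_{i=j}|\le W_i\,e^{-M-2\delta-10\cdot2^h}\le W_i\,e^{-10\cdot2^h}\,e^{-Y_l(\omega_i)-\delta}.$$
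By the definition of $Y_l$, the last factor sums to at most 1 over the neurons $j$ of level $l$. Altogether,
$$\sum_jW_j\,|\phi_j(\psi_{z_i})-\mathbf 1_{i=j}|\le W_i/2.$$
Since $\phi_j(1)=0$, every finite network $f$ therefore satisfies
$$\sum_{j\ne0}W_j|w_j|\le2\sum_jW_j|\phi_j(f)|.\tag{15}$$

Extend $f|_\Omega$ boundedly to $H^m(\mathbb R^d)$, and split its Fourier transform at the radii $K^{l'}$. Since $m>d/2$, the resulting series converges uniformly. Lemma 2(i) gives
$$f=f(0)+\sum_{l'\ge0}\mathcal R_{K^{l'}}G_{l'}\quad\text{on }\Omega,\qquad\|G_{l'}\|_{L^2}\le C_mK^{-l'(m-s_0)}\|f\|_{H^m}.$$
By (14) and Cauchy–Schwarz, the right side of (15) is at most
$$C_m\|f\|_{H^m}\sum_{l'\ge0}K^{-l'(m-s_0)}\sum_{l\ge1}e^{-10\cdot2^{(l-l')_+}}\|Z_{l+1}\|_2.$$
By (13), this series converges if $C\rho<m-\frac12-d/\vartheta$. By (7), that holds for $\rho\le cm$. Also $|w_0|\le C\|f\|_{L^2}+\sum_{j\neq0}|w_j|$. This proves (4) for networks with slopes at least $K$.

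It remains to restore the finitely many neurons of slope below $K$. Take $c_d'=c/2$, and let $\mathcal V'$ be the closure of the networks with slopes at least $K$. The inequality just proved, applied at density $2\rho$, shows that the additional neurons of slope at least $K$ are linearly independent modulo $\mathcal V'$. So $\mathcal V'$ has infinite codimension. By Lemma 1, the neurons of slope below $K$ are then almost surely independent modulo $\mathcal V'$. Their weights are therefore bounded by a random constant times $\|f\|_{H^m}$. Subtracting these neurons from $f$ gives (4). ∎
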